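# The Price of the Evaluation Cost Rule in Noisy High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected improvement-cost (EIC) algorithm evaluates a point only when its expected improvement, credited over the remaining budget, covers its expected loss. We ask how much is lost by obeying this rule, and show that under noise and in high dimension almost everything can be lost, even when the prior is correct.

Consider the squared exponential kernel on $[0,1]^d$ with length-scale of order $\sqrt d$ and budget $N\le d$. The optimal expected cumulative reward is of order $N^{3/2}$. EIC earns a vanishing fraction of it whenever its initial design has size $o(N)$ and its variance inflation is $o(N/\log N)$. This follows from a bound that holds on every compact convex domain, uniformly in the dimension, for all policies that sample within $\beta$ posterior standard deviations of the best posterior mean.

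We also determine the exact order of the progress such policies can make after an orthogonal initial design, for squared exponential and Matérn kernels. With an initial design of the recommended order $\sqrt N$, uninflated EIC earns $\Theta(N^{5/4})$. For the squared exponential kernel, the asymptotically best size of this design is $N/3$.

## 1. Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process (GP) to past observations and choosing the next point with an acquisition function. Expected improvement (EI) is the most familiar choice. It looks only at the upside of an evaluation, which is questionable when every evaluation counts towards the result.

Hu et al. (2022) address this with an *evaluation cost*. An improvement can be exploited in all remaining iterations, while a disappointment is suffered once. Their EIC algorithm therefore discards every point whose expected loss exceeds its EI multiplied by the remaining budget. They combine this rule with an initial design of order $\sqrt N$ points and a posterior variance inflated by the order of the maximum information gain $\gamma_n$. They prove a regret bound of $O(\gamma_N\sqrt{N\log N})$.

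The rule demands that each experiment pay for itself at the point where it is made. An experiment can also be useful because of what it reveals about other points. This leads to our question: *how much of the attainable reward is forfeited by never sampling a point whose improvement fails to cover its evaluation cost?*

We make three contributions.

**Firstly**, we prove a dimension-free obstruction for the squared exponential (SE) kernel. An unrestricted policy can raise the best posterior mean by order $\sqrt N$ in $N$ evaluations. A policy that samples within $\beta=o(\sqrt N)$ standard deviations of the best posterior mean raises it by $o(\sqrt N)$, from any initial design (Theorem 1). The threshold $\sqrt N$ is sharp (Corollary 1). The evaluation cost of uninflated EIC enforces $\beta=O(\sqrt{\log N})$.

**Secondly**, we find an exact exchange rate. After $n_0$ orthogonal design points, further design points are worth order $n_0^{-1/2}$ each. Evaluations of width $\beta$ are worth at most order $\beta^2n_0^{-3/2}$ each, and this is attained (Theorem 2). In particular, uninflated EIC can need order $d^2$ evaluations for a gain that order $d$ evaluations would deliver.

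**Thirdly**, we draw the consequences for the initial design. A size of order $\sqrt N$ loses a factor $N^{1/4}$ in reward, and the asymptotically best size is a third of the budget (Corollary 2).

Section 2 gives the background and related works. Section 3 defines the policies and the initial design. Section 4 states and proves the results, and Section 5 concludes.

## 2. Problem Statement and Background

We write $|\cdot|$ for the Euclidean norm, $z^\pm=\max(\pm z,0)$, and $\phi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive constants that may change between lines. They depend only on the kernel, the noise level $\lambda$ and the parameter $\rho$ of Section 3.2, and never on $d$, $n_0$, $\beta$ or $N$.

A policy selects $x_1,\dots,x_N$ in a compact set $D\subset\mathbb R^d$ and observes $y_n=f(x_n)+\epsilon_n$. The point $x_{n+1}$ is measurable with respect to $\mathcal F_n$, which is generated by the first $n$ observations and any independent randomization. With $R_N=\sum_{n\le N}(\max_Df-f(x_n))$, the expected cumulative reward is
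$$W_N=E\sum_{n=1}^Nf(x_n)=N\,E\max_Df-ER_N .$$
Under a centred prior, a policy that ignores the data has $W_N=0$. Thus $W_N$ is the Bayesian cumulative regret saved by learning. Let $W_N^*$ be its supremum over all policies.

### 2.1 Gaussian Processes

Let $f\sim\mathcal{GP}(0,k)$ and let the noises be independent $\mathcal N(0,\lambda^2)$. We absorb the length-scales into the coordinates, so that $k(x,x')=\psi(|x-x'|^2)$ with $\psi(0)=1$. The SE kernel has $\psi(t)=e^{-t/2}$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$, and put $k_x=k(\cdot,x)$. Denote the posterior mean and standard deviation by $\mu_n$ and $\sigma_n$. Define
$$M_n=\max_D\mu_n=\mu_n(x_n^*),\qquad s_n=\sigma_n(x_{n+1}),\qquad \Delta_n=M_n-\mu_n(x_{n+1}).$$

We use the following standard facts. With $\Sigma_n=(I+\lambda^{-2}\sum_{i\le n}k_{x_i}\otimes k_{x_i})^{-1}$, we have $\sigma_n^2(x)=\langle k_x,\Sigma_nk_x\rangle$. The standardized innovations $Z_{n+1}$ are standard normal and independent of $\mathcal F_n$, and
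$$\mu_{n+1}=\mu_n+Z_{n+1}b_n,\qquad \Sigma_n-\Sigma_{n+1}=b_n\otimes b_n,\qquad b_n=\frac{\Sigma_nk_{x_{n+1}}}{\sqrt{s_n^2+\lambda^2}}. \tag{1}$$
Since $\Sigma_n^2\preceq\Sigma_n$,
$$\|b_n\|^2\le\min(1,s_n^2/\lambda^2). \tag{2}$$

If $K$ is the kernel matrix and $Y$ the vector of observations, then
$$\|\mu_n\|^2\le Y^T(K+\lambda^2I)^{-1}Y=Z_1^2+\dots+Z_n^2. \tag{3}$$
By (1) and (3), $M_n$ is a submartingale with $M_0=0$ and $EM_n^2\le n$. Hence
$$W_N=\sum_{n<N}E\mu_n(x_{n+1})\le N\,EM_N\le N^{3/2}. \tag{4}$$

Finally, the best linear predictor is at least as accurate as a plain average. For every nonempty $\mathcal I\subset\{1,\dots,n\}$, this gives
$$\sigma_n^2(x)\le\frac1{|\mathcal I|}\sum_{i\in \mathcal I}\|k_x-k_{x_i}\|^2+\frac{\lambda^2}{|\mathcal I|}. \tag{5}$$

### 2.2 Expected Improvement and Evaluation Cost

Let $\xi_n=\max_{i\le n}\mu_n(x_i)$ be the incumbent, and let $\omega_n^2>0$ be the variance inflation. The value $\omega_n=1$ gives the true posterior. Put $h(z)=z\Phi(z)+\phi(z)$ and $z_n(x)=(\mu_n(x)-\xi_n)/(\omega_n\sigma_n(x))$. The expected improvement is
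$$\alpha_n(x)=\omega_n\sigma_n(x)h(z_n(x)).$$
After $n_0\ge1$ initial points, EI maximizes $\alpha_n$ over $D$. EIC maximizes it over the points that cover their evaluation cost, namely those with
$$(N-n)\,h(z_n(x))\ge h(-z_n(x)). \tag{6}$$
The point $x_n^*$ always satisfies (6), so the resampling branch of the original algorithm is never needed.

### 2.3 Related Works

Most regret analyses of EI fix the dimension and let $N$ grow. Wang and de Freitas (2014) and Hu et al. (2022) treat inflated versions. Wang et al. (2025) prove that uninflated noisy EI is no-regret under a GP prior. Wang et al. (2026) show that noise-free EI can have linear regret, while a positive nugget restores sublinear regret. The lower bounds of Scarlett et al. (2017) apply to all policies, so they do not measure the price of any particular rule.

Length-scales of order $\sqrt d$ were advocated by Hvarfner et al. (2024). Doumont et al. (2026) study the regime $N\approx d$, and Cheon et al. (2026) study the size of the initial design, both largely empirically. Wüthrich et al. (2021) bound simple regret on large domains without noise. Wu et al. (2023) analyze local BO based on gradient estimation.

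The closest results in spirit come from bandit theory. Optimism is known to be suboptimal on specially structured action sets (Lattimore and Szepesvári, 2017; Russo and Van Roy, 2018) and in nonlinear ridge bandits (Rajaraman et al., 2024). Hamidi and Bayati (2020) show that linear Thompson sampling needs variance inflation when its model is misspecified. Our results concern a correct, standard GP prior on a convex domain. To our knowledge, no separation from the Bayes-optimal reward of the kind proved here was known for EI or EIC.

We borrow two tools. The treatment of plain EI in Lemma 1 follows Wang and de Freitas (2014). Lemma 3 is the self-normalized inequality of Abbasi-Yadkori et al. (2011), specialized to our setting.

## 3. Cautious Policies

### 3.1 Definition

A policy is **$\beta$-cautious from time $n_0$** if, almost surely,
$$\mu_n(x_{n+1})+\beta\sigma_n(x_{n+1})\ge M_n\qquad(n_0\le n<N). \tag{7}$$
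Equivalently, $\Delta_n\le\beta s_n$. Such a policy may otherwise plan ahead without restriction.

Lemma 1 shows that EIC and EI with $\omega_n\le\omega$ are cautious with $\beta=C\omega\sqrt{\log N}$. GP-UCB with multiplier $\beta$ is also $\beta$-cautious. If the first $n_0$ points are deterministic, they have mean reward zero, and so
$$(N-n_0)(EM_{n_0}-\beta)\le W_N\le(N-n_0)EM_N. \tag{8}$$

### 3.2 Initial Experiment Scheme

Take the domain $[0,1]^d$ with length-scale $\sqrt d/(2\rho)$, where $\rho>0$ is fixed. After centring and rescaling, it becomes
$$D=[-\rho/\sqrt d,\ \rho/\sqrt d]^d. \tag{9}$$
The coarsest nontrivial grid of Hu et al. (2022) is $\{1/4,3/4\}^d$, which is too large to evaluate. We use an orthogonal fraction of it (Plackett and Burman, 1946).

Let $d$ be a power of two and $r=\rho/2$. The **orthogonal design** of size $n_0\le d$ consists of $n_0$ rows of a Hadamard matrix, multiplied by $r/\sqrt d$. Its kernel matrix is
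$$K=(1-q)I+q\mathbf 1\mathbf 1^T,\qquad q=\psi(2r^2)\in(0,1). \tag{10}$$

**Intuitions behind the Results.** The following heuristic is not used in the proofs. Near a peak of height $M$, a step of length $\delta$ in an unexplored direction lowers the posterior mean by about $M\delta^2$ and has standard deviation about $\delta$. Condition (7) forces $\delta\lesssim\beta/M$.

With noise, such a step carries information of order $\delta^2$, and it raises $M^2$ by the same order. An unrestricted step has $\delta$ of order one and raises $M^2$ by a constant. The informative points thus lie about $M$ standard deviations below the incumbent, where the evaluation cost excludes them.

## 4. Regret Analysis of Cautious Policies

### 4.1 Main Results

We use the following assumptions.

**(A1)** $f\sim\mathcal{GP}(0,k)$, the noises are independent $\mathcal N(0,\lambda^2)$ with $\lambda>0$ fixed, and $\mu_n,\sigma_n$ are computed from this model.

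**(A2)** $k$ is the SE kernel, and $D$ is any compact convex subset of $\mathbb R^d$.

**(A3)** $k$ is the SE kernel or a Matérn kernel with $\nu>2$, $D$ is the cube (9), and $d$ is a power of two.

**Theorem 1.** *Assume (A1) and (A2), and let $N\ge3$ and $0\le n_0<N$. However its first $n_0$ points are chosen, a policy that is $\beta$-cautious from time $n_0$ satisfies*
$$EM_N-EM_{n_0}\le C\Big(\frac{\sqrt N}{(\log N)^{1/20}}+(\beta N)^{1/3}\Big),$$
*where $C$ depends only on $\lambda$.*

**Theorem 2.** *Assume (A1) and (A3). There is a constant $a>0$ with the following property. Suppose the first $n_0$ points form the orthogonal design, and*
$$1/a\le n_0\le ad,\qquad 1\le\beta\le\sqrt{n_0},\qquad 1\le T:=N-n_0\le an_0^2/\beta^2 .$$

1. *Every policy that is $\beta$-cautious from time $n_0$ satisfies*
$$EM_N-EM_{n_0}\le C\Big(\frac{\beta^2T}{n_0^{3/2}}+\frac{\log n_0}{\sqrt{n_0}}\Big). \tag{11}$$
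2. *EIC and EI satisfy (11) whenever $\omega_n\le\beta$ for all $n$.*
3. *Some policy that is $\beta$-cautious from time $n_0$ has $EM_N-EM_{n_0}\ge c\beta^2T/n_0^{3/2}$.*

**Remark 1.** Lemma 4 shows that $EM_{n_0}\sim m_*\sqrt{n_0}$ for a constant $m_*>0$. Doubling the design therefore multiplies the expected best posterior mean by about $\sqrt2$. By part 2, uninflated EIC needs at least order $n_0^2$ evaluations to gain any fixed percentage. When $n_0$ is proportional to $d$, this is order $d^2$ against order $d$.

**Corollary 1 (sharp threshold).** *Assume (A1)–(A3), with $d\ge N\to\infty$. Then $W_N^*=\Theta(N^{3/2})$. The best reward among policies that are $\beta$-cautious from time $0$ is $o(W_N^*)$ if and only if $\beta=o(\sqrt N)$.*

*Moreover, if $\omega_n^2\le\omega^2=o(N/\log N)$, then EIC with any initial design of size $o(N)$ has $W_N=o(W_N^*)$.*

**Remark 2.** In this regime (10) gives $\gamma_N=\Theta(N)$. Hu et al. (2022) take $\omega_n^2$ of order $\gamma_n$ to match a frequentist confidence bound. Corollary 1 shows that, with a sublinear initial design, inflation of this order is necessary up to a logarithm even when the prior is correct.

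**Corollary 2 (size of the initial design).** *Assume (A1) and (A3). Run EIC with $\omega_n=1$ from the orthogonal design, and let $N\to\infty$.*

1. *If $n_0=\lceil A\sqrt N\rceil$ for a fixed $A\ge a^{-1/2}$, and $d\ge n_0/a$, then*
$$W_N=\Theta(N^{5/4}),\qquad\text{whereas}\qquad W_N^*\ge cN\sqrt{\min(N,d)}.$$
2. *If $k$ is the SE kernel, $d\ge N$ and $n_0/N\to t\in[0,1]$, then*
$$W_N/N^{3/2}\to m_*(1-t)\sqrt t .$$
*This limit is largest at $t=1/3$. It is the same for every $\beta$-cautious continuation with $\beta=o(\sqrt N)$.*

### 4.2 Supporting Lemmas

The proofs rest on five lemmas, which are proved in the appendix. The first places EIC in the class (7). Its use of (6) is Lemma 2 of Hu et al. (2022).

**Lemma 1.** *For EIC and EI,*
$$\Delta_n\le\omega_ns_n\big(z_n(x_{n+1})^-+\tfrac12\big). \tag{12}$$
*Moreover, $z_n(x_{n+1})^-$ is at most $\sqrt{2\log N}$ for EIC, and at most $\sqrt{\log(1+N/\lambda^2)}$ for EI.*

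The second lemma is the geometric fact behind Theorem 1. Superlevel sets of a Gaussian bump have covering numbers that grow with the dimension at fine scales. At a scale matched to the tolerance, however, the near-maximizers of any function in the unit ball with a substantial maximum have a dimension-free covering number.

**Lemma 2.** *Assume (A2). There is an absolute constant $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$. If $\|u\|\le1$ and $\max_Du\ge\eta$, then the set*
$$\{x\in D:\ u(x)\ge\max\nolimits_Du-\eta^3/20\}$$
*is covered by at most $\exp(\eta^{-16})$ balls of radius $\eta$.*

The third lemma limits the movement of the posterior mean.

**Lemma 3.** *For deterministic times $t<t'$, there is an $\mathcal F_{t'}$-measurable $X\ge0$ with $P(X>v\mid\mathcal F_t)\le e^{-v}$ for all $v\ge0$, such that*
$$\|\mu_n-\mu_t\|^2\le2\lambda^{-2}\sum_{i=t}^{n-1}s_i^2+4X\qquad(t\le n\le t').$$

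The last two lemmas assume (A1), (A3) and the orthogonal design. Write $L=\sqrt{n_0}$ and
$$[u]=\sup_{x\in D,\ |e|=1}\big(|u(x)|+|\partial_eu(x)|+|\partial_e^2u(x)|\big).$$
The one-dimensional marginals of the spectral measure of $k$ do not depend on $d$ and have finite fourth moments. Consequently,
$$[u]\le C\|u\|,\qquad\|k_x-k_{x'}\|\le C|x-x'|,\qquad\|k_{x+\delta e}-k_x-\delta\partial_ek_x\|\le C\delta^2. \tag{13}$$

**Lemma 4.** *There is a constant $m_*>0$ such that $EM_{n_0}/L\to m_*$ as $n_0\to\infty$, uniformly in $d\ge n_0$. There are also a constant $p_0>0$ and an event $\mathcal E\in\mathcal F_{n_0}$ with $P(\mathcal E^c)\le Cn_0^{-10}$, on which some function $F$ on $D$ has the following properties:*

- *(a) $[\mu_{n_0}/L-F]\le C\sqrt{\log n_0}/L$, $[F]\le C$ and $\max_DF\ge c$.*
- *(b) The set $\{F>0\}$ is convex, and $\nabla^2\log F\preceq-cI$ on it.*
- *(c) The maximizer of $F$ has at least $2p_0d$ coordinates of absolute value at most $\rho/(4\sqrt d)$.*

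Put $S_n=\sum_{i=n_0}^{n-1}s_i^2$. Call a time $n\ge n_0$ **regular** if $\mathcal E$ holds, $S_n\le n_0$ and $\|\mu_n-\mu_{n_0}\|\le\varepsilon_0L$.

**Lemma 5.** *There are constants $\varepsilon_0,\delta_0,a_0>0$ such that, if $1/a_0\le n_0\le a_0d$, the following hold at all regular times $n$ and $i$.*

- *(a) $M_n-\mu_n(x)\ge cL|x-x_n^*|^2$ for all $x\in D$.*
- *(b) $|x_n^*-x_i^*|\le C\|\mu_n-\mu_i\|/L$.*
- *(c) There is a unit vector $e$ with $\partial_e\mu_n(x_n^*)=0$ and $x_n^*\pm\delta_0e\in D$. For each $0<\delta\le\delta_0$, one of the two points $x=x_n^*\pm\delta e$ satisfies*
$$|\langle\partial_ek_{x_n^*},\Sigma_nk_x\rangle|\ge c\delta,\qquad\sigma_n(x)\ge c\delta,\qquad M_n-\mu_n(x)\le CL\delta^2 .$$

We call the point in (c) the *probe of length $\delta$*.

### 4.3 Proof of Theorem 1

Let
$$\eta=\max\{(\log N)^{-1/20},\ (30\beta/\sqrt N)^{1/3}\}.$$
It suffices to show that $EM_N\le EM_{n_0}+C\eta\sqrt N$. If $\eta>\eta_0$, this follows from $EM_N\le\sqrt N$. Assume $\eta\le\eta_0$ and put $\vartheta=\eta^3\sqrt N/30$, so that $\beta\le\vartheta$. Call a time $n\in[n_0,N)$ *high* if $M_n\ge4\eta\sqrt N$.

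**Bounding the variances at high times.** Split $[n_0,N)$ into at most $\eta^{-8}+1$ deterministic blocks of length at most $\lceil\eta^8N\rceil$. For $n$ in the block starting at $t$, call $n$ *typical* if
$$\|\mu_t\|\le2\sqrt N\qquad\text{and}\qquad\|\mu_n-\mu_t\|\le\vartheta .$$
By (1)–(3) and Chebyshev's inequality, $n$ fails to be typical with probability at most $1/N+\eta^8N/\vartheta^2\le C\eta^2$.

If $n$ is high and typical, then $M_t\ge M_n-\vartheta\ge2\eta\sqrt N$. Also, (7) and $s_n\le1$ give
$$\mu_t(x_{n+1})\ge M_n-\beta-\vartheta\ge M_t-3\vartheta .$$
Apply Lemma 2 to $u=\mu_t/(2\sqrt N)$. The points sampled at the high and typical times of this block lie in at most $\exp((\log N)^{4/5})$ balls of radius $\eta$.

Assign each such point to one ball. By (5) and $\|k_x-k_{x'}\|\le|x-x'|$, the $j$th point in a ball has $s_n^2\le4\eta^2+\lambda^2/(j-1)$ for $j\ge2$. Summing over balls and blocks gives
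$$E\sum_{n\text{ high}}s_n^2\le C\eta^2N+C\eta^{-8}e^{(\log N)^{4/5}}\log N\le C\eta^2N. \tag{14}$$

**Bounding the gain.** The process $\Gamma_n=\sum_{i=n_0}^{n-1}\mathbf 1\{i\text{ high}\}Z_{i+1}b_i$ is an $\mathcal H$-valued martingale. By Doob's inequality, (2) and (14),
$$E\max_n\|\Gamma_n\|\le C\eta\sqrt N.$$
If all times are high, then $\mu_N=\mu_{n_0}+\Gamma_N$. Otherwise, let $t$ be the last time in $[n_0,N)$ that is not high. Then $\mu_N=\mu_t+Z_{t+1}b_t+\Gamma_N-\Gamma_{t+1}$. In both cases,
$$M_N\le M_{n_0}^++4\eta\sqrt N+\max_{n\le N}|Z_n|+2\max_n\|\Gamma_n\|.$$
For any fixed $x\in D$, we have $EM_{n_0}^-\le E|\mu_{n_0}(x)|\le1$. Also $E\max_n|Z_n|\le C\sqrt{\log N}$. Taking expectations proves the theorem. ∎

### 4.4 Proof of Theorem 2

We choose $a\le a_0$ last. Put $\delta_n=|x_{n+1}-x_n^*|$.

**Bounding the step length.** We claim that, in parts 1 and 2, for every $\theta>0$ and every regular $n<N$,
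$$\delta_n^2\le\theta s_n^2+C_\theta\beta^2/n_0. \tag{15}$$
Lemma 5(a) gives $\delta_n^2\le C\Delta_n/L$. In part 1 we have $\Delta_n\le\beta s_n$, so (15) follows from Young's inequality.

In part 2, write $z=z_n(x_{n+1})$ and suppose first that $z<0$. For EIC, (6) then forces $N-n\ge2$. Let $x$ be the probe of length $c_1\omega_n/L$, with $c_1$ a small constant. Lemma 5(c) and $\xi_n\le M_n$ give $z_n(x)\ge-1/4$.

By convexity, $h(-1/4)\ge h(0)-1/8>1/4$. Since $h(1/4)=h(-1/4)+1/4$, we get $2h(-1/4)\ge h(1/4)$. Thus the probe satisfies (6) when $N-n\ge2$. For both algorithms, therefore,
$$c\,\omega_n^2/L\le\alpha_n(x)\le\alpha_n(x_{n+1})\le\omega_ns_ne^{-z^2/2}.$$
This yields $z^-\le C(Ls_n/\omega_n)^{1/2}$, which is trivial when $z\ge0$. By (12),
$$\Delta_n/L\le C(\beta/L)s_n+C(\beta/L)^{1/2}s_n^{3/2},$$
and Young's inequality again gives (15).

**A good event.** Let $\theta\in(0,1)$ be a constant to be fixed below, and put $m=\lfloor\theta n_0\rfloor$ and $t_j=\min(n_0+jm,N)$. Let $X_j$ be the variable of Lemma 3 for $[t_j,t_{j+1}]$, where $0\le j<\lceil T/m\rceil$. Let $X$ be the variable for $[n_0,N]$.

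Since $E(e^{X_j/2}\mid\mathcal F_{t_j})\le2$, Markov's inequality shows that the event
$$\mathcal G=\mathcal E\cap\{X\le10\log n_0\}\cap\Big\{\sum_jX_j\le2\lceil T/m\rceil+20\log n_0\Big\}$$
has probability at least $1-Cn_0^{-10}$.

**Bounding the variances.** Work on $\mathcal G$. Let $\tau$ be the first time that is not regular, or $N$ if there is none. For $n_0<n<\tau$, put $m_n=\min(m,\lceil(n-n_0)/2\rceil)$. Apply (5) to the last $m_n$ samples. With (13) and Lemma 5(b), this gives
$$s_n^2\le\frac C{m_n}\sum_{i=n-m_n}^{n-1}\Big(\delta_n^2+\delta_i^2+\frac{\|\mu_n-\mu_i\|^2}{n_0}\Big)+\frac{\lambda^2}{m_n}. \tag{16}$$

We sum (16) over $n$. A fixed index $i$ receives total weight at most $1$ from the windows with $m_n=m$. The other windows containing $i$ have $i-n_0<n-n_0\le2(i-n_0)+1$, and they contribute weight at most $2$. In addition, $\sum_n1/m_n\le T/m+C\log n_0$.

For the movement terms, let $V_j$ be the maximum of $\|\mu_n-\mu_{t_j}\|^2$ over $t_j\le n\le\min(t_{j+1},\tau)$. Set $V_j=0$ if this range is empty or $j=-1$. Lemma 3 gives
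$$\sum_jV_j\le C(S_\tau+T/m+\log n_0).$$
If $t_j\le n<t_{j+1}$, each term $\|\mu_n-\mu_i\|^2$ in (16) is at most $6(V_j+V_{j-1})$. Combining these bounds with (15),
$$\begin{aligned}S_\tau&\le C\sum_{n=n_0}^{\tau-1}\delta_n^2+\frac{Cm}{n_0}\Big(S_\tau+\frac Tm+\log n_0\Big)+C\Big(\frac Tm+\log n_0\Big)\\&\le C_1\theta S_\tau+C_\theta\Big(\frac{\beta^2T}{n_0}+\log n_0\Big),\end{aligned}$$
where $C_1\ge1$ does not depend on $\theta$. Taking $\theta=1/(2C_1)$ gives
$$S_\tau\le C(\beta^2T/n_0+\log n_0)\le C(an_0+\log n_0). \tag{17}$$

By Lemma 3, $\|\mu_\tau-\mu_{n_0}\|^2$ obeys a bound of the same form. For small enough $a$, the time $\tau$ is therefore regular. Hence, on $\mathcal G$, all times up to $N$ are regular and (17) bounds $S_N$.

**Parts 1 and 2.** Let $v=\mu_N-\mu_{n_0}$. Always $S_N\le T\le n_0^2$, so (2) and (17) give
$$E\|v\|^2\le C(\beta^2T/n_0+\log n_0).$$
On $\mathcal E$, Lemma 5(a) and (13) give
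$$M_N\le M_{n_0}+v(x_{n_0}^*)+\sup_{t\ge0}\big(C\|v\|t-cLt^2\big)\le M_{n_0}+v(x_{n_0}^*)+C\|v\|^2/L .$$
The term $v(x_{n_0}^*)$ has mean zero given $\mathcal F_{n_0}$. The complement of $\mathcal E$ contributes at most $\sqrt T\,P(\mathcal E^c)\le Cn_0^{-9}$. This proves (11).

**Part 3.** At regular times, sample the probe of length $\delta=c_2\beta/L$. At other times, sample $x_n^*$. For a small constant $c_2$, Lemma 5(c) shows that this policy is $\beta$-cautious.

At a regular time, $|\partial_eb_n(x_n^*)|\ge c\delta$, $[\mu_n]\le CL$ and $[b_n]\le C$. For $0\le t\le\delta_0$, evaluate $\mu_{n+1}$ at the better of $x_n^*\pm te$ to obtain
$$M_{n+1}\ge M_n+Z_{n+1}b_n(x_n^*)+ct\delta|Z_{n+1}|-Ct^2(L+|Z_{n+1}|).$$
Take $t$ to be a small multiple of $\delta/L$. Then
$$E(M_{n+1}-M_n\mid\mathcal F_n)\ge c\delta^2/L\ge c\beta^2/n_0^{3/2}.$$
At other times this conditional mean is nonnegative. By the preceding argument, each time is regular with probability at least $1/2$. Summing over $n$ completes the proof. ∎

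### 4.5 Proofs of the Corollaries

Consider the policy that evaluates $\min(d,\lfloor N/3\rfloor)$ orthogonal points and then always samples $x_n^*$. By (8) and Lemma 4, it shows that
$$W_N^*\ge cN\sqrt{\min(N,d)} \tag{18}$$
when $N$ and $d$ are large.

**Proof of Corollary 1.** The order of $W_N^*$ follows from (4) and (18). If $\beta=o(\sqrt N)$ and $n_0=o(N)$, Theorem 1 gives $EM_N\le\sqrt{n_0}+o(\sqrt N)$. Then $W_N=o(N^{3/2})$ by (4). Lemma 1 turns this into the statement about EIC.

Conversely, suppose $\beta/\sqrt N$ is bounded below along a subsequence. Put
$$n_1=\lfloor\min(N/3,\ (1-q)\beta^2/16)\rfloor .$$
Follow the orthogonal design for $n_1$ steps, stopping earlier if the next point would violate (7), and sample $x_n^*$ afterwards. This policy is $\beta$-cautious from time $0$.

Couple it with the uninterrupted design. By (10), each design point has $s_n^2\ge1-q$. By (3), with probability at least $1-1/n_1$, the uninterrupted design has
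$$\Delta_n\le2\|\mu_n\|\le4\sqrt{n_1}\le\beta s_n\qquad\text{for all }n<n_1 .$$
On this event the two runs agree. Both satisfy $EM_{n_1}^2\le n_1$, so by Cauchy–Schwarz their values of $EM_{n_1}$ differ by at most $2$.

The first $n_1$ steps have nonnegative expected reward up to an error $O(n_1)$. Indeed, the uninterrupted design has mean reward zero, and the same Cauchy–Schwarz bound applies to each $\mu_n(x_{n+1})$. Lemma 4 now gives
$$W_N\ge(N-n_1)(m_*+o(1))\sqrt{n_1}-O(n_1),$$
which is of order $N^{3/2}$ along the subsequence. ∎

**Proof of Corollary 2.** By Lemma 1, (8) applies with $\beta=C\sqrt{\log N}$.

In part 1, apply Theorem 2(2) with its parameter $\beta$ equal to $1$. It gives $EM_N-EM_{n_0}=O(N^{1/4})$. Lemma 4 gives $EM_{n_0}=\Theta(N^{1/4})$. The claims follow from (8) and (18).

In part 2, Theorem 1 and Lemma 4 show that $EM_{n_0}$ and $EM_N$ both equal $m_*\sqrt{tN}+o(\sqrt N)$ whenever $\beta=o(\sqrt N)$. The limit follows from (8). ∎

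## 5. Conclusion

Under noise and in high dimension, a policy must evaluate points that fail the cost test by a wide margin if it is to earn a constant fraction of the optimal reward. EIC can reach such points only through its initial design or through variance inflation. In the setting of Corollary 1, one of the two must be nearly proportional to the budget.

Two questions remain open. First, the exponent $1/20$ in Theorem 1 is unlikely to be sharp, and our polynomial rate for EIC requires an orthogonal initial design of size at least of order $\sqrt N$. For the SE kernel and $1\le\beta\le\sqrt N$, we conjecture that the best value of $EM_N$ without an initial design is $(\beta^2N)^{1/4}$ up to logarithms, when $d\ge N$. Second, our hyper-parameters are fixed at their true values, and we have not analyzed the effect of refitting them.

## Appendix A. Proof of Supporting Lemmas

**Proof of Lemma 1.** Write $z=z_n(x_{n+1})$. We have $t\le h(t)\le t^++1/2$, and $x_n^*$ satisfies (6). Hence, for both algorithms,
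$$M_n-\xi_n\le\alpha_n(x_n^*)\le\alpha_n(x_{n+1})\le\omega_ns_n(z^++\tfrac12).$$
Subtracting $\mu_n(x_{n+1})-\xi_n=\omega_ns_nz$ gives (12).

If $z<0$, then $h(z)\le h(0)e^{-z^2/2}$ and $h(-z)\ge h(0)$. For EIC, (6) gives $e^{z^2/2}\le N$. For EI, the bound $\Sigma_n\succeq(1+n/\lambda^2)^{-1}I$ gives
$$\omega_nh(0)(1+n/\lambda^2)^{-1/2}\le\alpha_n(x_n^*)\le\alpha_n(x_{n+1})\le\omega_nh(0)e^{-z^2/2}. \qquad ∎$$

**Proof of Lemma 2.** Write $M=\max_Du$. If the conclusion fails, the set contains more than $\exp(\eta^{-16})$ points at mutual distances greater than $\eta$.

Put $R=6\log(1/\eta)$ and $J=\lceil\eta^{-7}\rceil$. Divide $[\eta^2,R]$ into intervals of length at most $\eta^7$. Colour each pair of points by the interval containing its squared distance, with one extra colour for squared distances above $R$. For small $\eta$, there are $Q\le\eta^{-8}$ colours and $Q^{QJ}\le\exp(\eta^{-16})$. By Ramsey's theorem, any $Q$-colouring of the pairs among $Q^{QJ}$ points contains $J$ points $z_1,\dots,z_J$ whose pairs have a single colour.

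Let $v=J^{-1}\sum_ik_{z_i}$. Then
$$\|v\|\ge\langle u,v\rangle\ge M-\eta^3/20\ge\eta/2. \tag{19}$$
The extra colour would give $\|v\|^2\le1/J+\eta^3$, which contradicts (19). So there is $\Delta\in[\eta^2,R]$ with $\Delta\le|z_i-z_j|^2\le\Delta+\eta^7$ for all $i\ne j$.

Let $\bar z$ be the barycentre of the $z_i$, which lies in $D$ by convexity, and put $w_i=z_i-\bar z$. Double centring of the matrix of squared distances gives
$$\Big|w_i\cdot w_j-\frac\Delta2\Big(\mathbf 1\{i=j\}-\frac1J\Big)\Big|\le\eta^7 .$$
For small $\eta$, it follows that $|w_i|^2\ge\eta^2/3$ and $J^{-2}\sum_{i,j}|w_i\cdot w_j|\le(R+1)\eta^7$. Hence
$$p:=\langle v,k_{\bar z}\rangle=J^{-1}\sum_ie^{-|w_i|^2/2}\le1-\eta^2/7 .$$

Using $e^t-1\le t^+e^t$ and $w_i\cdot w_j\le(|w_i|^2+|w_j|^2)/2$, we also get
$$\|v-pk_{\bar z}\|^2=\|v\|^2-p^2=J^{-2}\sum_{i,j}e^{-(|w_i|^2+|w_j|^2)/2}\big(e^{w_i\cdot w_j}-1\big)\le(R+1)\eta^7 .$$
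Since $u(\bar z)\le M$ and $M\ge\eta$,
$$\langle u,v\rangle\le pM+\sqrt{(R+1)\eta^7}\le M-\eta^3/7+\sqrt{(R+1)\eta^7}.$$
This contradicts (19) for small $\eta$. ∎

**Proof of Lemma 3.** Put $v_n=\mu_n-\mu_t$ and $A_n=\sum_{i=t}^{n-1}b_i\otimes b_i=\Sigma_t-\Sigma_n\preceq I$. Let $\Theta$ be an independent isonormal Gaussian process on $\mathcal H$. By (1), the process $\exp(\Theta(v_n)-\frac12\sum_{i=t}^{n-1}\Theta(b_i)^2)$ is a martingale. Integrating out $\Theta$ shows that
$$U_n=\det(I+A_n)^{-1/2}\exp\big(\tfrac12\langle v_n,(I+A_n)^{-1}v_n\rangle\big)$$
is a nonnegative martingale with $U_t=1$.

By the maximal inequality, $X=\log\max_{t\le n\le t'}U_n$ has the stated tail. Finally, $\frac14\|v_n\|^2\le\log U_n+\frac12\operatorname{tr}A_n$, and (2) bounds the trace. ∎

**Proof of Lemma 4.** Under (A3), $\psi$ is twice continuously differentiable on $[0,\infty)$ and smooth on $(0,\infty)$, with $\psi'<0<\psi''$.

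*The envelope.* Put $w(x)=-2\psi'(|x|^2+r^2)$. Then $-\log w(x)=\Lambda(\sqrt{|x|^2+r^2})$ for a convex function $\Lambda$ with $\Lambda'>0$. For the SE kernel, $\Lambda(s)=s^2/2$. For the Matérn kernel, $-\psi'(s^2)$ is proportional to
$$\int_z^\infty e^{-t}(t^2-z^2)^{\nu-3/2}\,dt,\qquad z=\sqrt{2\nu}\,s .$$
The integrand is jointly log-concave on $\{t>z>0\}$, and marginals of log-concave functions are log-concave (Prékopa, 1973).

The Hessian of $\sqrt{|x|^2+r^2}$ is at least $r^2(\rho^2+r^2)^{-3/2}I$ on $D$. Therefore, on $D$,
$$\nabla^2\log w\preceq-cI,\qquad\nabla\log w(x)=-\chi(x)x\quad\text{with }\chi(x)\ge c. \tag{20}$$

*The coefficients.* Write $\mu_{n_0}=\sum_i\upsilon_ik_{x_i}$. The vector $\zeta=(K+\lambda^2I)^{-1/2}Y$ is standard normal, and $\upsilon=(K+\lambda^2I)^{-1/2}\zeta$. Let $\bar\zeta$ be the average of the $\zeta_i$, and put $v_0^2=1-q+\lambda^2$. By (10),
$$|\upsilon-\zeta/v_0|\le L|\bar\zeta|/v_0,\qquad\Big|\sum_i\upsilon_i\Big|\le L|\bar\zeta|/\sqrt q .$$
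Outside an event of probability $Cn_0^{-10}$, these two quantities and $\max_i|\upsilon_i|$ are at most $C\sqrt{\log n_0}$.

*The expansion.* Put $t=|x|^2+r^2$ and $p_i=x\cdot x_i$, and define
$$g_i(x)=k(x,x_i)-\psi(t)-w(x)p_i=\psi(t-2p_i)-\psi(t)+2p_i\psi'(t).$$
Fix $x\in D$ and a unit vector $e$. Orthogonality gives $\sum_ip_i^2\le r^2\rho^2$ and $\sum_i(e\cdot x_i)^2\le r^2$. Thus at most $64$ indices have $|p_i|>r^2/4$, and every index has $[g_i]\le C$.

For the remaining indices, Taylor's formula gives $g_i=p_i^2\Psi(t,p_i)$. Here $\Psi$ is smooth on a neighbourhood of $[r^2,r^2+\rho^2]\times[-r^2/4,r^2/4]$. For these indices, $g_i$, $\partial_eg_i$ and $\partial_e^2g_i$ are all $O(p_i^2+(e\cdot x_i)^2)$ at $x$. It follows that $[\sum_i\upsilon_ig_i]\le C\max_i|\upsilon_i|$.

Define
$$G=\frac{\sqrt d}{rL}\sum_i\zeta_ix_i,\qquad F(x)=\frac r{v_0}\,w(x)\,\frac{G\cdot x}{\sqrt d}.$$
The preceding bounds give $[\mu_{n_0}-LF]\le C\sqrt{\log n_0}$.

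*Properties of $F$.* Each coordinate $G_j$ is standard normal, and $|G|^2=d|\zeta|^2/n_0$. For a $1$-Lipschitz function $\varphi$, the average $d^{-1}\sum_j\varphi(G_j)$ is a $(1/L)$-Lipschitz function of $\zeta$. Gaussian concentration gives
$$P\Big(\Big|\frac1d\sum_j\varphi(G_j)-E\varphi(G_1)\Big|>u\Big)\le2e^{-n_0u^2/2}. \tag{21}$$
We may therefore include in $\mathcal E$ the conditions $|G|^2\le4d$ and $\sum_j|G_j|\ge d/2$. The first gives $[F]\le C$. The second gives $F(\rho\operatorname{sign}(G)/\sqrt d)\ge c$. This proves (a). Part (b) follows from (20) and the concavity of $\log(G\cdot x)$.

Let $\bar x$ maximize $F$. Moving a coordinate towards zero is feasible, so $\bar x_j\partial_j\log F(\bar x)\ge0$. With (20) and $G\cdot\bar x\ge c\sqrt d$, this yields $|\bar x_j|\le C_2|G_j|/\sqrt d$. Apply (21) to a tent function supported on $[-\rho/(4C_2),\rho/(4C_2)]$. This gives (c) outside a further event of exponentially small probability.

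*The limit.* For a probability law $\pi$ on $\mathbb R$ with finite mean, define
$$\mathcal V(\pi)=\frac{2r}{v_0}\sup\Big\{-\psi'(r^2+EU^2)\,E(G_0U)\Big\},$$
where the supremum is over random pairs $(G_0,U)$ with $G_0\sim\pi$ and $|U|\le\rho$.

Replacing $U$ by $E(U\mid G_0)$ preserves $E(G_0U)$ and does not increase $EU^2$. Hence $\max_DF=\mathcal V(\hat\pi)$, where $\hat\pi$ is the empirical law of the $G_j$. By gluing couplings, $\mathcal V$ is Lipschitz for the Wasserstein-1 distance.

By (21), $\hat\pi$ converges in probability to $\mathcal N(0,1)$, both weakly and in first absolute moment, and so in that distance. This holds along any sequence with $d\ge n_0\to\infty$. Thus
$$M_{n_0}/L\to m_*:=\mathcal V(\mathcal N(0,1))>0$$
in probability. The means converge because $E(M_{n_0}/L)^2\le1$. ∎

**Proof of Lemma 5.** Work on $\mathcal E$. Let $F_*=\max_DF$ and $\mathcal U=\{x\in D:F(x)\ge F_*/2\}$. The set $\mathcal U$ is convex by Lemma 4(b).

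Suppose $[u-F]\le\varepsilon$ for a small constant $\varepsilon$. Then $\max_Du\ge7F_*/8$, and $u\le5F_*/8$ outside $\mathcal U$. On $\mathcal U$, we have $u\ge F_*/4$ and $\nabla^2\log u\preceq-cI$. So the maximizer $x_u$ lies in $\mathcal U$, and first-order optimality gives
$$\log u(x)\le\log u(x_u)-c|x-x_u|^2\qquad(x\in\mathcal U).$$
Since $D$ has diameter $2\rho$, we conclude that
$$u(x_u)-u(x)\ge c|x-x_u|^2\qquad(x\in D). \tag{22}$$

For two such functions $u$ and $u'$, adding the two inequalities (22) gives
$$c|x_u-x_{u'}|^2\le(u-u')(x_u)-(u-u')(x_{u'})\le[u-u']\,|x_u-x_{u'}|. \tag{23}$$
If $\varepsilon_0$ and $a_0$ are small, then (13) and Lemma 4(a) give $[\mu_n/L-F]\le\varepsilon$ at regular times. Now (22) and (23) prove (a) and (b).

For (c), inequality (23) gives $|x_n^*-x_F|\le C\varepsilon$. Hence at most $C\varepsilon^2d$ coordinates of these two points differ by more than $\rho/(4\sqrt d)$. For small $\varepsilon$, Lemma 4(c) shows that
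$$\mathcal J=\{j:|x_{n,j}^*|\le\rho/(2\sqrt d)\}$$
has at least $p_0d$ elements.

Let $e$ have entries $\pm|\mathcal J|^{-1/2}$ on $\mathcal J$ and zero elsewhere. Then $x_n^*+te\in D$ for $|t|\le\rho\sqrt{p_0}/2$, so $\partial_e\mu_n(x_n^*)=0$. Since $[\mu_n]\le CL$, we obtain $M_n-\mu_n(x_n^*\pm\delta e)\le CL\delta^2$.

It remains to choose the signs. The vectors $\partial_jk_{x_n^*}$ are orthogonal, with squared norm $\kappa=-2\psi'(0)$. By (1) and (2),
$$\operatorname{tr}(I-\Sigma_n)\le(n_0+S_n)/\lambda^2\le2n_0/\lambda^2 .$$
The average of $\langle\partial_ek_{x_n^*},(I-\Sigma_n)\partial_ek_{x_n^*}\rangle$ over all signs is therefore at most $2\kappa n_0/(\lambda^2p_0d)$. This is at most $\kappa/2$ for small $a_0$. Fix signs for which $\langle\partial_ek_{x_n^*},\Sigma_n\partial_ek_{x_n^*}\rangle\ge\kappa/2$.

By (13), for $\delta\le\delta_0$ with $\delta_0$ small,
$$\langle\partial_ek_{x_n^*},\Sigma_n(k_{x_n^*+\delta e}-k_{x_n^*-\delta e})\rangle\ge\kappa\delta-C\delta^2\ge\kappa\delta/2 .$$
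One of the points $x=x_n^*\pm\delta e$ thus has $|\langle\partial_ek_{x_n^*},\Sigma_nk_x\rangle|\ge\kappa\delta/4$. By Cauchy–Schwarz, this quantity is at most $\sqrt\kappa\,\sigma_n(x)$, which completes (c). ∎
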